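# A Few Background Items Identify the Whole Generator of an Accumulation Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-sectional data do not determine the order in which a continuous-time Markov chain accumulates items, such as mutations in a tumor. The usual response is to give the generator a parametric form, and Gotovos et al. (2021) showed that the ambiguity that remains can be reduced by also observing independent background items. We ask whether such items can replace the parametric form altogether, and we answer this exactly. Let $k$ be the number of distinct subset sums of the background rates, so that typically $k=2^m$ for $m$ items. All $n2^{n-1}$ rates of a generic chain on $n$ items are identified if and only if
$$k\ \ge\ n+3-\lfloor\sqrt{4n+5}\rfloor ,$$
which is about twice what counting parameters suggests. Below this threshold no pairwise order probability is identified, and we determine exactly which rates are. For $k\le n/2$ they are those of the first $k-1$ steps. Locally, the same results hold for any $k$ linearly independent observation time distributions, so $m$ background items identify the same rates as $2^m$ exactly timed cross-sections.

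## 1 Introduction

Many processes in medicine and evolution are described by a set of items that grows over time. Continuous-time Markov chains are a standard model for them, but the available data usually show each individual once, at an unknown time. A chain on $n$ items has $n2^{n-1}$ rates, whereas such a cross-section provides $2^n-1$ numbers.

Most approaches close this gap by assumption. Conjunctive Bayesian networks impose a partial order on the items (Beerenwinkel and Sullivant, 2009), and mutual hazard networks impose multiplicative pairwise effects (Schill et al., 2020). Hypercubic models can give every transition its own parameter (Johnston and Williams, 2016; Moen and Johnston, 2023), at the cost of uniqueness. For a discrete-time model of this kind, Renz et al. (2025) describe the parameters compatible with one cross-section as a semi-algebraic set, and compute it in small examples.

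Gotovos et al. (2021) found another source of information. Items that evolve independently of the chain share its observation time, and so act as a background clock. They proved that the posterior of this time concentrates as the number of identical background items tends to infinity, and showed experimentally that such items improve the recovery of mutual hazard networks. Nothing in the idea depends on the parametric form. This leads to our question: *if the generator is left unrestricted, what does a given number of background items identify?*

We give a complete answer for generic chains. There is an explicit horizon such that every rate before it is identified and no rate after it is. At first each new background item roughly doubles the horizon, and at an explicit threshold the horizon jumps to cover the whole chain. Seven background items with unrelated rates identify a generic chain on 100 items, and six do not. With identical rates the number needed is 82. We also show that exactly timed cross-sections obey the same threshold for local identification. We know of no earlier determination of the threshold in either setting.

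The proof starts by writing the identification problem as a linear system in the generator. Similar reductions are used for chains observed along a trajectory at random times (Barsotti et al., 2014) and for Lyapunov models (Dettling et al., 2023); see Nguyen and Malysheva (2026) for recent results on snapshots in continuous state spaces. Our system turns out to be the one that decides whether a line drawing lifts to a polyhedral scene (Sugihara, 1986; Whiteley, 1989). We solve it on the hypercube, and then show that Markov chains produce drawings general enough for the solution to apply.

## 2 Problem setup

Let $V=\{1,\dots,n\}$ with $n\ge2$. The *level* of a state $S\subseteq V$ is $|S|$. We write $R\lessdot S$, and call $(R,S)$ an *edge*, if $S$ is obtained by adding one item to $R$. The chain $X_t$ starts at $\emptyset$ and moves along edges at rates $q_{RS}>0$. Its generator $Q$ has diagonal entries $-r_R$, where $r_R=\sum_{S:R\lessdot S}q_{RS}$. We impose nothing else, so the parameter space is $\mathcal Q=(0,\infty)^{n2^{n-1}}$. "Almost every" refers to Lebesgue measure on $\mathcal Q$. We write $p_S(t)=\mathbb P(X_t=S)$.

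In addition there are $m\ge 0$ background items. They arrive at exponential times with rates $w_1,\dots,w_m>0$, independently of each other and of $X$. As in Gotovos et al. (2021), a sample is taken at an independent, unrecorded time $T\sim\mathrm{Exp}(1)$. It consists of $X_T$ and the set $S_+$ of background items that have arrived.

The background rates need not be known in advance, since $\mathbb P(i\notin S_+)=1/(1+w_i)$. Let $\mathcal F(Q)$ be the set of all $Q'\in\mathcal Q$ that give $(X_T,S_+)$ the same distribution as $Q$ does. A quantity is *identified* at $Q$ if it is constant on $\mathcal F(Q)$.

Besides the rates, we consider *path statistics*. Given a real weight $\omega_{RS}$ on each edge, let $\Omega_\omega(Q)$ be the expected total weight of the edges traversed by time $T$. The main example has weight 1 on the edges that add item $b$ to a state containing item $a$, and weight 0 elsewhere. It gives the *order probability*
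$$\mathbb P(a,b\in X_T\text{ and }a\text{ arrived before }b).$$
After division by the observable number $\mathbb P(a,b\in X_T)$, this is the quantity that Gotovos et al. report for their cancer data.

## 3 The reach of a background clock

For a set $B$ of background items, let $w_B=\sum_{i\in B}w_i$. By independence,
$$\mathbb P(X_T=S,\ S_+\cap B=\emptyset)=\int_0^\infty p_S(t)\,e^{-(1+w_B)t}\,dt=\hat p_S(1+w_B),\tag{1}$$
where $\hat p_S$ is the Laplace transform of $p_S$. By inclusion–exclusion, these numbers determine the distribution of a sample.

Let $1=z_1<\dots<z_k$ be the distinct values of $1+w_B$. We call $k$ the *resolution* of the background. Identical rates give $k=m+1$, and almost every choice of rates gives $k=2^m$. The information about $Q$ in the data is exactly the family of vectors
$$y_S=\big(\hat p_S(z_1),\dots,\hat p_S(z_k)\big)\in\mathbb R^k,\qquad S\subseteq V.$$

### 3.1 Warmup example

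Take $n=2$, the case that Gotovos et al. use to exhibit underspecification. For $i=1,2$ we have
$$\frac{\hat p_\emptyset(z)}{\hat p_{\{i\}}(z)}=\frac{z+q_{\{i\}V}}{q_{\emptyset\{i\}}}.$$
The right side is affine in $z$, so two values of $z$ determine both rates in it. A single background item therefore identifies all four rates.

The problem remains linear for every $n$.

**Proposition 1.** *For every $Q$, the set $\mathcal F(Q)$ consists of those $Q'\in\mathcal Q$ for which $\Delta=Q'-Q$ satisfies*
$$\Delta_{SS}\,y_S+\sum_{R\lessdot S}\Delta_{RS}\,y_R=0\qquad\text{for all }S\subseteq V.\tag{2}$$
*It is the relative interior of a bounded convex polytope, and on it $\Omega_\omega(Q')=\sum_{R\lessdot S}\omega_{RS}\,q'_{RS}\,y_{R,1}$.*

The proof is in Appendix A. The equation at $S$ has $k$ components and at most $n$ unknowns, which suggests that $k=n$ suffices. On the other hand, the data have $k(2^n-1)$ degrees of freedom, so counting parameters only requires $k>n/2$. Neither bound is the threshold.

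### 3.2 The exact horizon

Define
$$k_n=n+3-\lfloor\sqrt{4n+5}\rfloor .$$
The *horizon* $h=h(n,k)$ is the least $l\in\{0,\dots,n-1\}$ such that
$$(l+2-k)(n-l)>l+1,\tag{3}$$
and $h=n$ if there is no such $l$. Finally, put
$$e_l=k-\binom nl+\sum_{j=l+1}^n(j-k)\binom nj,\qquad d=\begin{cases}e_h&\text{if }h<n,\\0&\text{if }h=n.\end{cases}\tag{4}$$
Lemma 1 in Appendix B shows that the conditions $k\ge k_n$, $h=n$ and $d=0$ are equivalent. It also shows that $h=k-1$ when $k\le n/2$.

We call a weight $\omega$ *path-independent beyond the horizon* if there are numbers $\phi_S$ such that $\omega_{RS}=\phi_S-\phi_R$ on all edges with $|R|\ge h$.

**Theorem 1.** *Fix any background of resolution $k$ and any weight $\omega$. For almost every $Q$, the following hold.*

1. *$\mathcal F(Q)$ has dimension $d$. In particular, $\mathcal F(Q)=\{Q\}$ if and only if $k\ge k_n$.*
2. *The rate $q_{RS}$ is identified if and only if $|R|<h$.*
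3. *The statistic $\Omega_\omega$ is identified if and only if $\omega$ is path-independent beyond the horizon. In particular, if $k<k_n$, no pair of items has an identified order probability.*

The proof is completed in Appendix D. To see why counting parameters fails, freeze the rates out of the levels below $l$, and freeze the total exit rates at level $l$. This fixes the data up to level $l$. The number $e_l$ is the excess of the remaining parameters over the remaining data. Late states have many incoming edges, and surplus equations at early states cannot help to determine them. The main content of the theorem is that this is the only obstruction.

### 3.3 Discussion

By Theorem 1, the least number of background items that identifies a generic chain is $\lceil\log_2k_n\rceil$. With identical rates it is $k_n-1$.

| $n$ | 2 | 3 | 5 | 7 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|---|
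| Resolution required by counting parameters | 2 | 2 | 3 | 4 | 6 | 11 | 51 |
| Exact threshold $k_n$ | 2 | 2 | 3 | 5 | 7 | 14 | 83 |
| Background items, identical rates | 1 | 1 | 2 | 4 | 6 | 13 | 82 |
| Background items, distinct subset sums | 1 | 1 | 2 | 3 | 3 | 4 | 7 |

Counting first fails at $n=7$. Two background items then provide 508 degrees of freedom for 448 rates, yet they leave a seven-dimensional family of generators. For $n=100$ and distinct subset sums, the horizons for $m=1,\dots,7$ are
$$1,\ 3,\ 7,\ 15,\ 31,\ 64,\ 100.$$

Below the threshold, the ambiguity in an order probability can still be small. The probability that $b$ follows $a$ within the first $h$ jumps, and before $T$, is identified by Proposition 1 and part 2. The order probability therefore ranges over an interval of length at most
$$\mathbb P\big(a,b\in X_T,\ |X_T|>h\big),$$
and this bound can be estimated directly from the data.

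Appendix E examines two of our assumptions. For $n\ge3$, mutual hazard networks form a null set in $\mathcal Q$, so Theorem 1 does not cover them. We show that their first $\min(k,n)-1$ steps are nevertheless generically identified among all generators. We also show that no finite background identifies any rate of a generic chain if the distribution of $T$ is completely unknown.

## 4 Other observation times

One might suspect that the threshold is an artifact of the exponential distribution, or that recorded times would lower it. We show that neither is the case. Let $\mu_1,\dots,\mu_k$ be finite positive measures on $(0,\infty)$, and suppose that we are given
$$y_S=\Big(\int p_S\,d\mu_1,\dots,\int p_S\,d\mu_k\Big),\qquad S\subseteq V.\tag{5}$$
Section 3 is the case $\mu_\alpha(dt)=e^{-z_\alpha t}dt$. In general the problem is no longer linear, so we study it locally.

**Theorem 2.** *Let $\mu_1,\dots,\mu_k$ be linearly independent. Almost every $Q$ has a neighborhood in which the generators with the same data (5) form a connected analytic manifold of dimension $d$. The rate $q_{RS}$ is constant on this manifold if and only if $|R|<h$.*

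The proof is in Appendix C. It speeds up the chain after its first $k$ jumps. In the limit the later states are in flow balance, which restores equation (2) for any choice of measures. We note three consequences.

**Recorded times.** Point masses at distinct times are linearly independent. Hence cross-sections at any $k$ distinct known positive times locally identify a generic chain if and only if $k\ge k_n$. Thus $m$ background items with distinct subset sums identify the same rates that $2^m$ exactly timed cross-sections identify locally.

**Other time distributions.** Let $T$ have any known distribution $\mu$ on $(0,\infty)$ with at least $k$ support points. A background of resolution $k$ produces $k$ distinct measures $e^{-w_Bt}\mu(dt)$. They are linearly independent, because a nontrivial combination of $k$ distinct exponentials has at most $k-1$ real zeros. The local threshold and horizon are unchanged.

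**Interacting background items.** Let $S_+(t)$ be any known process on $m$ binary items that is independent of $X$ and $T$. The data have the form (5), with the $2^m$ measures $\mathbb P(S_+(t)=B)\,\mu(dt)$. Since $h$ is nondecreasing in $k$, no interaction among the background items extends the horizon beyond $h(n,2^m)$.

## 5 Conclusion

About $\log_2n$ background items can take the place of every structural assumption on the rates of a generic accumulation chain, and fewer items reveal an exactly known part of its history. These results concern the population distribution. The generator still has exponentially many entries, and we have not bounded the number of samples needed to estimate even the early ones. Two further questions are whether $k_n$ recorded times give global as well as local identification, and what the threshold is on transition graphs other than the hypercube.

## A Proof of Proposition 1

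By the forward equation, the row vector $\hat p(z)$ is, for $z>0$, the unique solution of $\hat p(z)(z\,\mathrm{Id}-Q)=\mathbf 1_\emptyset$, where $\mathbf 1_\emptyset$ is the indicator of the empty state. Hence $Q'$ has the same vectors $y_S$ as $Q$ if and only if $\hat p(z_\alpha)(Q'-Q)=0$ for all $\alpha$. This is (2).

The probability that the edge $(R,S)$ is traversed by time $T$ is
$$\int_0^\infty q_{RS}\,p_R(t)\,\mathbb P(T>t)\,dt=q_{RS}\,y_{R,1}.$$
Since $y_{R,1}>0$ is constant on $\mathcal F(Q)$, we obtain the formula for $\Omega_\omega$, and also the bound $q'_{RS}\le1/y_{R,1}$. Thus $\mathcal F(Q)$ is a bounded, nonempty intersection of an affine space with the open orthant. ∎

## B Stresses on the hypercube

We first collect the arithmetic.

**Lemma 1.** *If $k\ge k_n$, then $h=n$ and $e_l\le0$ for $0\le l\le n-1$. If $k<k_n$, then $k-1\le h\le n-2$, $e_h>0$, and $h$ is the largest maximizer of $e_l$ over $0\le l\le n-1$. If $k\le n/2$, then $h=k-1$.*

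*Proof.* Let $\chi(l)=(l+2-k)(n-l)-(l+1)$ and $c=n-k+3$. Direct computation gives
$$e_{n-1}=0,\qquad e_l-e_{l+1}=\binom n{l+1}\frac{\chi(l)}{n-l},\qquad \chi(n-i)=i(c-i)-(n+1).$$

If $k\ge k_n$, then $c\le\sqrt{4n+5}$. Either $c\le0$ or $\lfloor c^2/4\rfloor\le n+1$, and in both cases $\chi(n-i)\le0$ for every integer $i\ge1$. So $h=n$, and $e_l$ is nondecreasing up to $e_{n-1}=0$.

If $k<k_n$, then $c>\sqrt{4n+5}$. Squares are $0$ or $1$ modulo $4$, so $c^2\ge4n+8\ge16$. The integer $i=\lfloor c/2\rfloor$ satisfies $2\le i\le c-2\le n$ and $i(c-i)\ge n+2$. Hence $h<n$. Since $\chi(l)<0$ for $l\le k-2$ and $\chi(n-1)=1-k\le0$, we get $k-1\le h\le n-2$.

Now $\chi(h)\ge1$ means that $h+2-k\ge(h+2)/(n-h)$. All terms of the sum defining $e_h$ are nonnegative. Keeping the first two gives
$$\frac{e_h-k}{\binom n{h+1}}\ \ge\ -\frac{h+1}{n-h}+\Big(\frac{h+2}{n-h}-1\Big)+\frac{h+2}{n-h}\cdot\frac{n-h-1}{h+2}=0 .$$
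So $e_h>0$. As $\chi$ is concave, the integers at which it is positive form an interval starting at $h$. The sequence $e_l$ is therefore nondecreasing up to $h$, then strictly decreasing, and then nondecreasing up to $e_{n-1}=0$. Thus $h$ is its largest maximizer.

The last claim follows from $\chi(k-1)=n+1-2k$. ∎

For the rest of this appendix, let $1\le k\le n$. A *point* is a set $R$ with $k-1\le|R|\le n-1$, and a *face* is a set $S$ with $|S|\ge k$. An *incidence* is a pair $(R,S)$ of a point and a face with $R=S$ or $R\lessdot S$. For $l\ge k-1$, let $I_{l,j}$ be the set of incidences with $l<|S|\le j$. The set of all incidences is $I=I_{k-1,n}$.

A *configuration* $x$ assigns a vector $x_R\in\mathbb R^k$ to each point. A *stress* on $J\subseteq I$ is an array $D$ supported on $J$ such that
$$\sum_SD_{RS}=0\ \text{ for every point }R,\qquad\sum_RD_{RS}\,x_R=0\ \text{ for every face }S.\tag{6}$$
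A *lifting* of $J$ assigns numbers $g_R$ and vectors $f_S\in\mathbb R^k$ to the points and faces that occur in $J$, so that $f_S\cdot x_R=g_R$ for all $(R,S)\in J$. Liftings correspond to the linear dependencies among the equations (6), so
$$\dim\{\text{stresses on }J\}=|J|-\#\text{points}(J)-k\,\#\text{faces}(J)+\dim\{\text{liftings of }J\}.\tag{7}$$
A lifting is *flat* if all the $f_S$ are equal. For nonempty $J$, the flat liftings form a space of dimension $k$.

For $k-1\le l\le n-1$, the set $I_{l,n}$ has $\sum_{j>l}(j+1)\binom nj-1$ incidences, $\sum_{j\ge l}\binom nj-1$ points and $\sum_{j>l}\binom nj$ faces. Hence
$$\dim\{\text{stresses on }I_{l,n}\}\ge e_l,\quad\text{with equality if all liftings of }I_{l,n}\text{ are flat}.\tag{8}$$

Call $x$ *generic* if any $k$ of its vectors are linearly independent and, for every $J$, the system (6) has its largest possible rank. The generic configurations form the complement of a proper algebraic set. They are preserved by permuting the items and by multiplying each vector by a nonzero scalar.

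At a generic $x$, a *circuit* is a minimal set of incidences that carries a nonzero stress. Circuits are determined by ranks. They are therefore the same for all generic $x$, and permutations of the items map circuits to circuits. The stress on a circuit is unique up to scale, and these stresses span all stresses.

By (6), each point of a circuit lies in at least two of its incidences, and each face lies in at least $k+1$. By minimality, a circuit is connected as a bipartite graph of points and faces.

Whiteley (1989) proved that, generically, $J$ carries no nonzero stress if and only if $|J'|\le\#\text{points}(J')+k\,\#\text{faces}(J')-k$ for every nonempty $J'\subseteq J$. The last assertion of the next lemma is a reformulation of his theorem. We need an inhomogeneous version, so we give a direct proof. Its differentiation step is a standard device in rigidity theory (cf. Connelly, 2005).

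**Lemma 2.** *Let $x$ be generic, $C$ a circuit, and $H\subseteq\mathbb R^k$ a subspace. Suppose that $\omega\in\mathbb R^C$ is orthogonal to the stress on $C$ at every generic $x'$ with $x'_R-x_R\in H$ for all $R$. If $\omega_{RS}=f_S\cdot x_R-g_R$ on $C$, then for each $\xi\in H$ the number $f_S\cdot\xi$ is the same for all faces of $C$. In particular, every lifting of a circuit is flat.*

*Proof.* Fix a point $R_0$, and move $x_{R_0}$ with velocity $\xi$. The configuration stays generic for a short time, so a nonzero stress $D$ on $C$ can be chosen to vary smoothly. Differentiating (6) and the orthogonality relation gives
$$\sum_S\dot D_{RS}=0,\qquad\sum_R\dot D_{RS}\,x_R=-D_{R_0S}\,\xi,\qquad\sum_{R,S}\omega_{RS}\dot D_{RS}=0.$$
Substituting $\omega_{RS}=f_S\cdot x_R-g_R$ into the third identity, and using the first two, yields $\sum_SD_{R_0S}\,(f_S\cdot\xi)=0$.

This holds for every $R_0$. So the array $D_{RS}\,(f_S\cdot\xi)$ satisfies the first family of equations in (6), and it clearly satisfies the second. It is a stress on $C$, hence a multiple of $D$, and so $f_S\cdot\xi$ does not depend on $S$. For the last assertion, take $\omega=0$ and $H=\mathbb R^k$. ∎

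Call two faces *linked* if they are joined by a sequence of faces in which consecutive members occur in a common circuit. This is an equivalence relation.

**Lemma 3.** *At a generic configuration, the stresses on $I$ form a space of dimension $d$, and all of them are supported on $I_{h,n}$. If $h<n$, any two faces of level greater than $h$ are linked.*

*Proof.* If there is no circuit, then (8) and Lemma 1 give $k\ge k_n$, and the claims hold. Otherwise, let $l$ be the lowest level of a point that occurs in some circuit. A face of level at most $l$ is incident to at most one point of level at least $l$, so it occurs in no circuit. Thus all stresses are supported on $I_{l,n}$.

*The faces of level $l+1$ are linked.* A point of level $l$ in a circuit is incident to two faces of that circuit. Both have level $l+1$, and they differ by exchanging one item. By symmetry, any two faces of level $l+1$ that differ by one exchange occur in a common circuit. So the whole level lies in one class $\mathcal K$.

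It follows that $\mathcal K$ is invariant under permutations of the items, so it is a union of levels. These levels are consecutive, because circuits are connected and two faces with a common point differ in level by at most one. Hence $\mathcal K=\{S:l<|S|\le j\}$ for some $j$. Every circuit with a face in $\mathcal K$ lies in $I_{l,j}$. By Lemma 2, all liftings of $I_{l,j}$ are therefore flat.

*The class reaches the top.* Suppose that $j<n$. Choose a face $S$ of level $j+1$, and add to $I_{l,j}$ the incidences $(R,S)$ with $R\lessdot S$. This adds $j+1\ge k+1$ incidences, one face and no points. The dimension of the liftings was $k$, and it remains at least $k$. By (7), the dimension of the stresses increases. So the enlarged set contains a circuit in which $S$ occurs. That circuit has another face, which lies in $\mathcal K$. Then $S\in\mathcal K$, a contradiction. Thus $j=n$.

*The lowest level is $h$.* By (8), the stress space has dimension $e_l$, so $e_l>0$ and $k<k_n$. Applying (8) at level $h$ gives $e_h\le e_l$. By Lemma 1, $l$ is then a maximizer and $l\le h$. If $l<h$, the stresses on $I_{h,n}$ form a proper subspace of all stresses, so that $e_h<e_l$. This is impossible, and hence $l=h$. ∎

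Let $\mathcal X$ be the affine space of configurations whose vectors all have first coordinate 1. By rescaling, it contains generic configurations. We regard an edge weight $\omega$ as an array on $I$ by setting $\omega_{SS}=0$.

**Lemma 4.** *Let $h<n$. For every $\omega$ there is a nonzero polynomial $\pi$ on $\mathcal X$ with the following property. Whenever $\pi(x)\neq0$, the weight $\omega$ is orthogonal to all stresses at $x$ if and only if it is path-independent beyond the horizon. Moreover, every edge $(R,S)$ with $|R|\ge h$ belongs to a circuit.*

*Proof.* Suppose that $\omega$ is path-independent beyond the horizon. At a generic $x\in\mathcal X$, every stress is supported on $I_{h,n}$ and has zero row sums. It also has zero column sums, by the first coordinate of (6). So $\sum\omega_{RS}D_{RS}=\sum(\phi_S-\phi_R)D_{RS}=0$. We take for $\pi$ any nonzero polynomial that vanishes at the nongeneric configurations.

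Suppose next that $\omega$ is not path-independent beyond the horizon. Let $\rho$ be the largest rank of the system (6) on $I$, and append $\omega$ as a further row. If some minor of order $\rho+1$ is a nonzero polynomial on $\mathcal X$, it serves as $\pi$.

Otherwise, $\omega$ lies in the row space of (6) at every generic $x\in\mathcal X$. Fix such an $x$, and write $\omega_{RS}=f_S\cdot x_R-g_R$. Apply Lemma 2 to every circuit, with $H$ the space of vectors whose first coordinate is zero. By Lemma 3, the vectors $f_S$ with $|S|>h$ agree in all coordinates but the first. Hence $\omega_{RS}=\phi_S-\psi_R$ on $I_{h,n}$, for suitable numbers $\phi_S$ and $\psi_R$. The diagonal incidences give $\psi_S=\phi_S$ for $h<|S|<n$. Setting $\phi_R=\psi_R$ at level $h$ shows that $\omega$ is path-independent beyond the horizon, a contradiction.

Finally, since $h\le n-2$, every edge with $|R|\ge h$ lies on a square of the hypercube whose four states have level at least $h$. The indicator of that edge is therefore not path-independent beyond the horizon. So at some generic configuration there is a stress that is nonzero on the edge, and the edge belongs to a circuit. ∎

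## C Proof of Theorem 2

Since $k_n\le n$, the case $k>n$ follows from the case $k=n$ by discarding measures. We assume $k\le n$. Write $\mu=(\mu_1,\dots,\mu_k)$ and $E_r(t)=e^{-rt}$, and let $*$ denote convolution on $[0,\infty)$.

It is convenient to allow *relaxed parameters*, in which the $q_{RS}$ and the $r_S$ with $S\ne V$ are unrelated positive numbers. For $S\neq V$, define
$$p_\emptyset=E_{r_\emptyset},\qquad p_S=\sum_{R\lessdot S}q_{RS}\,p_R*E_{r_S},$$
and define $y_S$ by (5). For a generator, these agree with the earlier definitions. The functions $p_S$ are bounded on $(0,\infty)$, uniformly for complex parameters near any given positive ones. So $y_S$ is analytic in the parameters.

For $|S|<k$, let $M_S$ be the $k\times(|S|+1)$ Jacobian of $y_S$ with respect to $(q_{RS})_{R\lessdot S}$ and $r_S$. Its columns are
$$\int p_R*E_{r_S}\,d\mu\quad(R\lessdot S),\qquad-\int p_S*E_{r_S}\,d\mu.$$
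Also define
$$\bar y_S=y_S\quad(|S|<k),\qquad r_S\,\bar y_S=\sum_{R\lessdot S}q_{RS}\,\bar y_R\quad(k\le|S|<n).\tag{9}$$
Restricted to the points of Appendix B, $\bar y$ is a configuration. The next lemma shows that it can be made generic.

**Lemma 5.** *Let $\mathcal G$ be a dense open set of configurations that is preserved by multiplying each vector by a positive scalar. There is a $Q\in\mathcal Q$ for which $\bar y\in\mathcal G$ and every $M_S$ has full column rank.*

*Proof.* We first find relaxed parameters with these properties.

*Rank of $M_S$.* Let $L(r)=\int E_r\,d\mu$. The measures are positive and nonzero, so $L'(r)\neq0$, which settles $S=\emptyset$.

Let $|S|=s\ge1$. For each state $R$ of level at most $s-2$, give all outgoing edges the rate $\lambda$ and put $r_R=(n-|R|)\lambda$. For $R\lessdot S$, put $q_{RS}=1$ and take $r_R>r:=r_S$. The chain reaches a uniformly random state of level $s-1$, after a time that tends to zero as $\lambda\to\infty$. So $\binom n{s-1}p_R\to E_{r_R}$ pointwise and boundedly on $(0,\infty)$, for each $R\lessdot S$. Up to a common factor, the columns of $M_S$ converge to
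$$\int E_{r_R}*E_r\,d\mu\quad(R\lessdot S),\qquad-\sum_{R\lessdot S}\int E_{r_R}*E_r*E_r\,d\mu.$$
We have
$$E_{r_R}*E_r=\frac{E_r-E_{r_R}}{r_R-r},\qquad E_{r_R}*E_r*E_r=\frac{tE_r-E_{r_R}*E_r}{r_R-r}.$$
Since $\sum_R1/(r_R-r)>0$, the limiting columns have the same span as $L'(r)$ and the $s$ vectors $L(r)-L(r_R)$.

The vectors $L(r)-L(u)$ with $u>r$ span $\mathbb R^k$. Indeed, if $\xi$ is orthogonal to all of them, then $\xi\cdot L(u)$ is constant for $u>r$, and it tends to zero as $u\to\infty$. Uniqueness of Laplace transforms gives $\sum_\alpha\xi_\alpha\mu_\alpha=0$, so $\xi=0$. As $s+1\le k$, we can choose the $r_R$ one at a time so that the $s+1$ vectors are independent.

Thus each $M_S$ has full column rank somewhere. By analyticity, all of them do on a dense open set of relaxed parameters.

*Freedom of $\bar y$.* We claim that, for $k-1\le j\le n-1$, the map from the parameters to $(\bar y_R)_{k-1\le|R|\le j}$ is a submersion on a nonempty open subset of that set. For $j=k-1$, the matrices $M_R$ are invertible, and the parameters that define one of them do not affect the other vectors of that level. This proves the first case.

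Suppose that the claim holds for some $j\le n-2$. Submersions are open maps, so we can shrink the open set until any $k$ vectors of level $j$ are independent. A state $S$ of level $j+1$ has at least $k$ predecessors, so their vectors span $\mathbb R^k$. By (9), the parameters $(q_{RS})_{R\lessdot S}$ move $\bar y_S$ in every direction, and they affect no other vector of level at most $j+1$. This proves the claim.

For $j=n-1$, the image contains an open set of configurations, so it meets $\mathcal G$.

*Passing to a generator.* We apply a Doob transform. Put $\eta_V=1$, and define $\eta_R=\sum_Sq_{RS}\eta_S/r_R$ by downward induction on the level. The rates $q_{RS}\eta_S/\eta_R$ form a generator with exit rates $r_R$. This change multiplies $p_S$ and $\bar y_S$ by $\eta_S/\eta_\emptyset>0$, so it preserves both properties. ∎

Let $Q^\lambda$ be obtained from $Q$ by multiplying by $\lambda$ all rates out of states of level at least $k$. This does not change $y_S$ for $|S|<k$.

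**Lemma 6.** *For $k\le|S|<n$, we have $\lambda\,y_S(Q^\lambda)\to\bar y_S(Q)$ as $\lambda\to\infty$, together with the derivatives with respect to $Q$.*

*Proof.* Expand over the paths $S_{k-1}\lessdot S_k\lessdot\dots\lessdot S_j=S$ that start at level $k-1$. For such a path, let $K=E_{r_{S_k}}*\dots*E_{r_{S_j}}$. Its contribution to $\lambda\,p_S(t)$ under $Q^\lambda$ is
$$\Big(\prod_{i=k}^jq_{S_{i-1}S_i}\Big)\int_0^{\lambda t}p_{S_{k-1}}(t-u/\lambda)\,K(u)\,du.$$
For complex rates in a small neighborhood of $Q$, the function $p_{S_{k-1}}$ is continuous and uniformly bounded, and $K$ is uniformly bounded in $L^1$. The integral is therefore uniformly bounded. For each $t>0$, it converges to $p_{S_{k-1}}(t)\big/\prod_{i=k}^jr_{S_i}$.

Integrating against $\mu$ and summing over paths gives the solution of (9). The convergence is bounded and the functions are holomorphic in the rates, so by Vitali's theorem their derivatives converge too. ∎

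*Proof of Theorem 2.* Let $\Phi(Q)=(y_S)_{S\ne V}$ and $\bar\Phi(Q)=(\bar y_S)_{S\neq V}$. The omitted vector $y_V$ is determined by the others. A tangent vector to $\mathcal Q$ is a matrix $\Delta$ with zero row sums that is supported on the edges and the diagonal. In particular, $\Delta_{VV}=0$.

*The limiting kernel.* Take $Q$ from Lemma 5, with $\mathcal G$ the set of generic configurations. Each $M_S$ is injective. By induction on the level, the derivatives along $\Delta$ of all $y_S$ with $|S|<k$ vanish if and only if the columns of $\Delta$ of level less than $k$ vanish. This says that $\Delta$ is supported on $I$.

Differentiating (9) along $\Delta$ gives
$$r_S\,\dot{\bar y}_S=\sum_{R\lessdot S}q_{RS}\,\dot{\bar y}_R+\sum_R\Delta_{RS}\,\bar y_R,$$
where the last sum includes $R=S$. So the remaining derivatives vanish if and only if $\sum_R\Delta_{RS}\bar y_R=0$ for $k\le|S|<n$. The same equation then holds for $S=V$, because the rows of $\Delta$ sum to zero. Thus the kernel of $d\bar\Phi(Q)$ is exactly the space of stresses at $\bar y$.

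*Upper bounds.* By Lemmas 3 and 4, $d\bar\Phi(Q)$ has the following two properties.

- (i) Its kernel has dimension at most $d$.
- (ii) For each edge with $|R|\ge h$, the kernel vectors with $\Delta_{RS}=0$ form a space of dimension at most $d-1$.

Both properties say that certain minors are nonzero. By Lemma 6, the matrix $d\Phi(Q^\lambda)$ converges to $d\bar\Phi(Q)$ after its rows and columns are rescaled. So $d\Phi(Q^\lambda)$ satisfies (i) and (ii) for large $\lambda$. By analyticity, $d\Phi$ satisfies them on an open set $U\subseteq\mathcal Q$ of full measure.

*Lower bound.* Let $h<n$, and let $Q$ be any generator. Perturb only the rates out of states of level at least $h$, and keep $r_R$ fixed for $|R|=h$. These perturbations form a space of dimension $\sum_{j>h}j\binom nj-\binom nh$, and they do not change $p_S$ for $|S|\le h$. The map $\Phi$ has $k\big(\sum_{j>h}\binom nj-1\big)$ other components. Hence a subspace of these perturbations of dimension at least $e_h=d$ lies in the kernel of $d\Phi(Q)$.

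*Conclusion.* At every point of $U$, the kernel has dimension exactly $d$, and all its vectors vanish on the edges with $|R|<h$. By (ii), each edge with $|R|\ge h$ has a kernel vector that is nonzero on it. By the constant rank theorem, the level sets of $\Phi$ in $U$ are locally connected analytic manifolds of dimension $d$, with these kernels as tangent spaces. The theorem follows. ∎

## D Proof of Theorem 1

By Proposition 1, $\mathcal F(Q)=(Q+\mathcal L)\cap\mathcal Q$, where $\mathcal L$ is the space of tangent vectors that satisfy (2). Its dimension, and whether a linear function is constant on it, can be read off from any neighborhood of $Q$. Parts 1 and 2 therefore follow from Lemma 1 and from Theorem 2 with $\mu_\alpha(dt)=e^{-z_\alpha t}dt$.

Part 3 is immediate if $h=n$. Let $h<n$, so that $k<k_n\le n$ and $h\ge k-1$. By part 2, for almost every $Q$, each $\Delta\in\mathcal L$ vanishes on the edges that enter states of level less than $k$. By (2), it also vanishes on the diagonal entries of those states. So it is supported on $I$. Put
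$$x_R(Q)=y_R/y_{R,1},\qquad D_{RS}=y_{R,1}\,\Delta_{RS}.$$
The map $\Delta\mapsto D$ is an isomorphism from $\mathcal L$ onto the stresses at $x(Q)\in\mathcal X$. By Proposition 1, whenever $Q+\Delta\in\mathcal F(Q)$,
$$\Omega_\omega(Q+\Delta)-\Omega_\omega(Q)=\sum_{R,S}\omega_{RS}D_{RS}.$$
It therefore suffices to show that the polynomial $\pi$ of Lemma 4 satisfies $\pi(x(Q))\ne0$ for almost every $Q$.

Let $\mathcal G$ consist of the configurations with nonzero first coordinates whose normalization in $\mathcal X$ is not a zero of $\pi$. This set is open, dense and invariant under rescaling. Take $Q$ from Lemma 5. By Lemma 6, $x(Q^\lambda)$ converges to the normalization of $\bar y(Q)$, so $\pi(x(Q^\lambda))\ne0$ for large $\lambda$. The function $\pi(x(\cdot))$ is analytic on $\mathcal Q$, so it is nonzero almost everywhere.

Finally, consider the weight that defines the order probability of $a$ and $b$. The two paths from $V\setminus\{a,b\}$ to $V$ have total weights 1 and 0. Since $h\le n-2$, this weight is not path-independent beyond the horizon. ∎

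## E Changing the assumptions of Theorem 1

We first let the true chain be a mutual hazard network, with rates $q_{R,R\cup\{j\}}=\exp(\theta_{jj}+\sum_{i\in R}\theta_{ij})$. The competing generators still range over all of $\mathcal Q$.

**Proposition 2.** *Fix a background of resolution $k$. For almost every $\theta$, every rate $q_{RS}$ with $|S|<\min(k,n)$ is identified.*

*Proof.* Fix a nonempty $S$ with $|S|<\min(k,n)$. By (2) and analyticity, it suffices to find one $\theta$ for which $y_S$ and the vectors $y_{S\setminus\{i\}}$, $i\in S$, are linearly independent.

Choose an item $j\notin S$ and distinct numbers $v_i>0$, $i\in S$. Give every item other than $j$ the constant rate $\varepsilon$. Give $j$ the rate
$$\rho_R=\lambda^{-1}\prod_{i\in S\setminus R}(\lambda v_i)$$
in state $R$. This is a mutual hazard network.

For $R\subseteq S$, as $\varepsilon\to0$, the quantity $\varepsilon^{-|R|}\hat p_R(z)$ tends to a sum over the paths from $\emptyset$ to $R$. Each path contributes the product of $1/(z+\rho_{R'})$ over its states $R'$.

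Now let $\lambda\to\infty$. Then $\rho_S\to0$ and $\rho_{S\setminus\{i\}}=v_i$, while the rates at lower levels grow like powers of $\lambda$ that depend only on the level. After rescaling, $\hat p_{S\setminus\{i\}}(z)$ and $\hat p_S(z)$ converge to
$$\frac{\gamma_i}{z+v_i}\qquad\text{and}\qquad\frac1z\sum_{i\in S}\frac{\gamma_i}{z+v_i},\qquad\text{with all }\gamma_i>0.$$
These functions have the same span as $1/z$ and the $1/(z+v_i)$. Evaluating the latter at $z_1,\dots,z_k$ gives a Cauchy matrix with $|S|+1\le k$ columns, which has full column rank. ∎

Next we drop all knowledge of the distribution of $T$.

**Proposition 3.** *Fix any background. For almost every $Q$, and every $Q'$ sufficiently close to $Q$, there is a positive time density under which $Q'$ gives a sample the same distribution as $Q$ does under $\mathrm{Exp}(1)$.*

*Proof.* For almost every $Q$, the numbers $r_S+z_\alpha$ are distinct. Then $p_S$ is a linear combination of the $E_{r_R}$ with $R\subseteq S$. The coefficient of $E_{r_S}$ is a rational function of $Q$. It is positive when $r_S<r_R$ for all $R\subsetneq S$, so it is nonzero almost everywhere. By triangularity, the functions
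$$u_\beta(t)=p_S(t)\,e^{-z_\alpha t},\qquad\beta=(S,\alpha),$$
are linearly independent for almost every $Q$.

Let $u'_\beta$ be the corresponding functions for $Q'$. We look for a density of the form $e^{-t}\big(1+\sum_\gamma c_\gamma u_\gamma(t)\big)$. By the computation in (1), the two sample distributions agree if
$$\sum_\gamma c_\gamma\int_0^\infty u'_\beta\,u_\gamma\,dt=\int_0^\infty(u_\beta-u'_\beta)\,dt\qquad\text{for all }\beta.$$
As $Q'\to Q$, the matrix on the left tends to an invertible Gram matrix, and the right side tends to zero. So there is a solution with $c\to0$. Since $0\le u_\gamma\le1$, the resulting function is positive for $Q'$ close to $Q$. Summing the equations over $S$ with $\alpha=1$ shows that it integrates to one. ∎
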